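\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\hL}{\widehat{\mathbf{L}}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\RC}{\mathrm{RatioCut}}
\allowdisplaybreaks

\begin{document}

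\title{Fair Clustering of Arbitrary Hidden Graphs From Fewer Smooth Signals Than Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study clustering under group fairness constraints when the graph is hidden and only $N$ noisy Gaussian smooth signals on its $D$ nodes are observed. We allow every connected weighted graph, with no block model, sparsity, or bound on the weights. For $C\ln D\le N\le D$, we determine the best worst-case approximation ratio for the fair RatioCut up to one logarithmic factor. Let $\nu$ be the largest product of a node's noise variance and its degree. Then the ratio $O((1+\nu)D\ln D/N)$ is achievable, and $\Omega((1+\nu)D/N)$ is unavoidable already for fair bisections of trees. For fixed numbers of clusters and groups, a polynomial-time algorithm with exactly fair output attains this ratio up to logarithmic factors, provided that there are two clusters or the cluster sizes are comparable. The guarantee cannot be obtained by learning one uniformly accurate graph: when $N=D^{o(1)}$, every graph estimator distorts the cuts of some tree by $D^{2-o(1)}$ with constant probability. Our main construction avoids this barrier. It shows that a learned graph plus a single bottleneck term approximates the entire Laplacian quadratic form within a factor $O((1+\nu)D\ln^5D/N)$.
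\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{raph} clustering divides the nodes of a similarity graph into parts that are weakly connected to each other. Spectral clustering does so by relaxing a cut objective such as the RatioCut \cite{luxburg}. When the nodes carry a sensitive attribute, one may also require that every cluster reflect the composition of the whole population \cite{chierichetti}. This leads to the fair RatioCut problem and to fair spectral clustering (FSC) \cite{kleindessner}.

Often the graph is not available, and one sees only noisy signals that vary smoothly over it. Zhang and Wang \cite{zhang} studied FSC in this setting. For a block model, they bounded the number of misclassified nodes in terms of the error of the estimated Laplacian. They then proposed to learn the graph and the clustering jointly, and supported this choice by experiments.

Their work leaves three questions open. (i) The bound does not involve the number $N$ of signals. If $N$ is a large multiple of the number $D$ of nodes, the inverse sample covariance is already accurate up to the effect of noise. How well can one cluster when $N<D$? (ii) What can be guaranteed on a graph that does not come from a block model? (iii) Is an accurate graph the right intermediate goal?

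We answer these questions in the Gaussian signal model used in \cite{zhang}, for all connected weighted graphs and $C\ln D\le N\le D$. A clustering is judged by its cut value in the \emph{hidden} graph. Let $\nu$ be the largest product of noise variance and degree. Our contributions are the following.

\begin{itemize}
\item We show that the optimal approximation ratio for the fair RatioCut is $(1+\nu)D/N$ up to a factor $O(\ln D)$. The lower bound holds for trees with two clusters, two groups, and $D$ divisible by four (Theorems \ref{thm:upper} and \ref{thm:lower}).

\item We construct in polynomial time a graph and a metric that together approximate the hidden Laplacian form within $O((1+\nu)D\ln^5D/N)$ (Theorem \ref{thm:main}). This is the main technical result. For fixed numbers of clusters and groups, it gives exactly fair clusterings with ratio $O((1+\nu)D\ln^6D/N)$ in polynomial time. This holds for the total cut, and for the RatioCut with two clusters or clusters of comparable sizes.

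\item We prove that no graph alone is this accurate. For $N=D^{o(1)}$ noiseless signals, the best worst-case cut distortion of a learned graph is $D^{2-o(1)}$, whereas our surrogate has distortion $D^{1+o(1)}$ (Theorem \ref{thm:barrier}).
\end{itemize}

\textbf{Organization:} Sections \ref{sec:related} and \ref{sec:background} review earlier work and the tools we need. Section \ref{sec:model} states the results, Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices. The paper is theoretical and contains no experiments.

\textbf{Notations:} We write $\bL[\vf]=\vf^\top\bL\vf$, and $\preceq$ is the semidefinite order. The vector $\ve_v$ is a coordinate vector and $\mathbf 1_{\cA}$ is the indicator of a set. A vector $\vq$ is \emph{zero-sum} if $\mathbf 1^\top\vq=0$. Matrices indexed by a subset of the nodes are padded with zeros. The letter $C$ denotes absolute constants that may change from line to line, and $\ell=\lfloor\log_2D\rfloor+1$. Running times count arithmetic operations on real numbers.

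\section{Related Work}\label{sec:related}
\subsection{Graph Learning From Few Signals}
Smoothness-based graph learning was developed in \cite{dong,kalofolias}. Attractive Gaussian models of bounded degree can be learned from logarithmically many samples \cite{kelner}, and \cite{ghosh} treats dense networks with many more samples than nodes. Methods based on effective resistance appear in \cite{feng,kjellson}. All effective resistances can be approximated from $O(\ln D)$ random projections \cite{spielman}.

The closest guarantees that need no sparsity concern the Stein loss, which is an average over eigenvalues \cite{soloff,pavez}. Soloff, Guntuboyina, and Jordan \cite{soloff} obtain the rate $\sqrt{\ln D/N}$ for the sign-constrained likelihood estimator when correlations are bounded away from one. Such a bound controls an individual eigenvalue within a factor $D\sqrt{\ln D/N}$ on either side, so it certifies a clustering ratio of order $D^2\ln D/N$. They also show that this estimator can miss the top eigenvalue by a factor of order $D/\sqrt N$. We know of no earlier ratio close to $D/N$ for general graphs, even without fairness constraints or limits on running time.

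\subsection{Fair and Blind Graph Clustering}
On a known graph, FSC is consistent in a block model \cite{kleindessner}. In the worst case, Dinitz \emph{et al.} \cite{dinitz} approximate fair cut problems by dynamic programming on R\"acke's trees \cite{racke}, and we use their method as a subroutine. Parameterized algorithms for fair bisection are given in \cite{inamdar}. Fair clustering is combined with graph estimation in \cite{tarzanagh,zhang}. Blind community detection avoids graph estimation under low-pass or block model assumptions \cite{wai,schaub,roddenberry}. Our approximation guarantees assume nothing about the graph except connectivity.

\section{Background}\label{sec:background}
\subsection{Graph Cuts Under Group Fairness Constraints}
Let $\bL$ be the Laplacian of a graph on $\cV$, $|\cV|=D$, with weights $W_{uv}\ge0$. For a clustering $\Pi=(\cC_1,\dots,\cC_K)$ into $K\ge2$ nonempty sets, put
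\begin{align*}
\Cut_{\bL}(\Pi)&=\frac12\sum_{k}\bL[\mathbf 1_{\cC_k}],\\
\RC_{\bL}(\Pi)&=\sum_k\bL[\mathbf 1_{\cC_k}]/|\cC_k| .
\end{align*}
The nodes are divided into sensitive groups $\mathcal D_1,\dots,\mathcal D_S$. The \emph{count table} of $\Pi$ is $(|\cC_k\cap\mathcal D_s|)_{k,s}$. The clustering is \emph{exactly fair} if $|\cC_k\cap\mathcal D_s|/|\cC_k|=|\mathcal D_s|/D$ for all $k,s$. A \emph{count family} is a nonempty family consisting of all clusterings whose table belongs to a given list. Exact fairness, approximate fairness, and size constraints all define count families.

Let the columns of $\mathbf Z$ be an orthonormal basis of the vectors orthogonal to all $\mathbf 1_{\mathcal D_s}-(|\mathcal D_s|/D)\mathbf 1$. A clustering is exactly fair if and only if its indicators lie in the range of $\mathbf Z$ \cite{kleindessner}.

\subsection{Effective Resistance and Kron Reduction}
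For a connected graph and zero-sum $\vq$, write $\|\vq\|^2=\vq^\top\bL^\dagger\vq$. The effective resistance is $R_{uv}=\|\ve_u-\ve_v\|^2$. We use the following standard facts \cite{lyons,dorfler}. First, $R$ is a metric, and
\begin{align}
(f_u-f_v)^2&\le R_{uv}\,\bL[\vf],\label{eq:lip}\\
\textstyle\sum_{u<v}W_{uv}R_{uv}&=D-1.\label{eq:foster}
\end{align}
The second identity is Foster's theorem. Next, for $\cA\subseteq\cV$, the minimum of $\bL[\vg]$ over all $\vg$ that agree with $\vf$ on $\cA$ equals $\bL_{\cA}[\vf]$, where $\bL_{\cA}$ is the Laplacian of a connected graph on $\cA$. This \emph{Kron reduction} preserves $\|\vq\|$ for zero-sum $\vq$ supported on $\cA$.

For numbers $\tau_v\ge0$, $v\in\cA$, define
\begin{equation}\label{eq:filter}
\bL_{\cA,\tau}[\vf]=\min_{\vg}\;\bL[\vg]+\sum_{v\in\cA}\frac{(f_v-g_v)^2}{\tau_v},
\end{equation}
where $\tau_v=0$ means the constraint $g_v=f_v$. This is the Kron reduction onto new leaves attached to the nodes of $\cA$ by resistances $\tau_v$. Hence it is a Laplacian, $\bL_{\cA,\tau}\preceq\bL$, and for zero-sum $\vq$ supported on $\cA$,
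\begin{equation}\label{eq:dual}
\vq^\top\bL_{\cA,\tau}^\dagger\vq=\|\vq\|^2+\textstyle\sum_v\tau_vq_v^2 .
\end{equation}

\begin{lemma}\label{lem:dom}
Let $\bH$ be a Laplacian whose edges lie in $\cA$. If $\bH\preceq a\bL$ and $H_{vv}\tau_v\le b$ for all $v\in\cA$, then $\bH\preceq(a+2b)\bL_{\cA,\tau}$.
\end{lemma}
\begin{proof}
Let $\vg$ attain \eqref{eq:filter}. We have $\bH[\vg]\le a\bL[\vg]$ and $\bH[\vf-\vg]\le2\sum_vH_{vv}(f_v-g_v)^2\le2b\sum_v(f_v-g_v)^2/\tau_v$. Apply Cauchy--Schwarz to $\sqrt{\bH[\vf]}\le\sqrt{\bH[\vg]}+\sqrt{\bH[\vf-\vg]}$.
\end{proof}

\subsection{Nets and Sparse Covers}
An \emph{$s$-net} of a finite metric space is a subset whose pairwise distances exceed $s$ and which has a point within $s$ of every point. The farthest-point ordering gives nested $s$-nets for all $s>0$. We also need a construction of Awerbuch and Peleg.

\begin{lemma}[Sparse cover \cite{awerbuch}]\label{lem:cover}
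Let $\cB$ be a metric space with at most $D$ points and let $s>0$. In polynomial time one can find subsets of total size at most $2|\cB|$ such that every ball of radius $s$ lies in one of them. Each subset contains a center within $3\ell s$ of all its points.
\end{lemma}
\begin{proof}
Start with an unserved ball $\mathcal K$. Let $\mathcal K^+$ be the union of the unserved balls that meet $\mathcal K$. While $|\mathcal K^+|>2|\mathcal K|$, replace $\mathcal K$ by $\mathcal K^+$, which happens at most $\ell-1$ times. Then output $\mathcal K^+$, mark the balls meeting $\mathcal K$ as served, and start again. Each output has radius at most $(2\ell+1)s$, and the final sets $\mathcal K$ are disjoint.
\end{proof}

\section{Model Formulation}\label{sec:model}
We first show that few signals do not allow an accurate graph to be learned. We then give a more accurate surrogate and derive the optimal clustering guarantee.

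\subsection{Can an Accurate Graph Be Learned?}
\begin{assumption}\label{as:model}
The hidden graph is connected and has Laplacian $\bL^*$. The columns of $\mathbf X_o\in\mathbb R^{D\times N}$ are independent centered Gaussian vectors with covariance $(\bL^*)^\dagger+\mathrm{diag}(\sigma_1^2,\dots,\sigma_D^2)$. We put $\nu=\max_v\sigma_v^2L^*_{vv}$.
\end{assumption}
\begin{assumption}\label{as:size}
$C_1\ln D\le N\le D$, where $C_1$ is a sufficiently large absolute constant.
\end{assumption}
Assumption \ref{as:model} is the signal model of \cite{dong,zhang}. Our algorithms know neither the noise variances nor $\nu$.

The \emph{cut distortion} of an estimated Laplacian $\hL$ is
\[
\max_{\cA}\frac{\hL[\mathbf 1_{\cA}]}{\bL^*[\mathbf 1_{\cA}]}\cdot\max_{\cA}\frac{\bL^*[\mathbf 1_{\cA}]}{\hL[\mathbf 1_{\cA}]},
\]
where $\cA$ ranges over the nonempty proper subsets of $\cV$. It is infinite if the estimate is disconnected. This is the factor one pays to transfer a guarantee from $\hL$ to $\bL^*$ by comparing cuts.

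\begin{theorem}\label{thm:barrier}
For every integer $p\ge1$ there is $c_p>0$ such that the following holds for all sufficiently large $D$ and $\ln D\le N\le D^{1/(p+1)}$. For every estimator that outputs a Laplacian, there is a weighted tree on which, given $N$ noiseless signals, its cut distortion is at least
\[
c_p\,\frac{D^{2-1/(p+1)}}{N^{p+2}\ln D}
\]
with probability at least $1/4$.
\end{theorem}
\begin{proof}
We hide a few nodes of high degree among many candidates, and hide a light cut through the same candidates. An estimate must then either underrate one of these degrees or overrate the cut. See Appendix \ref{app:barrier}.
\end{proof}
Since $p$ is arbitrary, the distortion is at least $D^{2-o(1)}$ when $\ln D\le N=D^{o(1)}$.

\subsection{The Proposed Surrogate}
Given a metric $\rho$ on $\cV$, define the \emph{bottleneck term}
\[
\Lambda(\vf)=\max_{u\ne v}\,(f_u-f_v)^2/\rho_{uv}.
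\]
For an indicator vector, it is the reciprocal of the shortest distance across the cut. Adding this one term to a graph removes the barrier.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:model}--\ref{as:size}, a polynomial-time algorithm computes from $\mathbf X_o$ a Laplacian $\hL$ and a metric $\rho$ with the following property. With probability at least $1-D^{-2}$, for all $\vf\in\mathbb R^D$,
\begin{equation}\label{eq:main}
\max\{\hL[\vf],\Lambda(\vf)\}\le\bL^*[\vf]\le\kappa\big(\hL[\vf]+\Lambda(\vf)\big),
\end{equation}
where $\kappa=C(1+\nu)D\ln^5D/N$.
\end{theorem}
\begin{proof}
Without identifying the edges, we find node sets of total size $O(D\ln^3D)$ that contain every edge after a small displacement of its endpoints. On these sets, forms of type \eqref{eq:filter} can be estimated within a constant factor. Their average is $\hL$, and $\Lambda$ pays for the displacements. See Section \ref{sec:alg} and Appendix \ref{app:main}.
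\end{proof}

\begin{remark}
The exponent $2$ in Theorem \ref{thm:barrier} is sharp under Assumption \ref{as:size}. Without noise, our metric satisfies $R\le\rho\le2R$. By \eqref{eq:lip} and \eqref{eq:foster}, the weight of every cut lies between $\Lambda$ and $2D\Lambda$. In a minimum spanning tree of $\rho$ with weights $1/\rho_{uv}$, it lies between $\Lambda$ and $D\Lambda$. This tree has distortion at most $2D^2$.
\end{remark}

\subsection{The Unified Fair Clustering Model}
For a family $\cP$ of admissible clusterings, \eqref{eq:main} suggests the problem
\begin{align}
&\min_{\Pi\in\cP,\ \theta>0}\ \Cut_{\hL}(\Pi)+K/\theta\notag\\
&\ \mathrm{s.t.}\ \Pi\text{ separates no pair with }\rho_{uv}<\theta.\label{eq:model}
\end{align}
The constraint contracts part of the learned graph. The variable $\theta$ therefore chooses the graph together with the clustering.

\begin{theorem}\label{thm:upper}
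Under Assumptions \ref{as:model}--\ref{as:size}, the following hold with probability at least $1-D^{-2}$, simultaneously for all choices of groups and families.

(a) For any nonempty family $\cP$ of clusterings, an exhaustive search based on $\mathbf X_o$ finds a member whose $\RC_{\bL^*}$ is within a factor $C(1+\nu)D\ln D/N$ of the minimum over $\cP$.

(b) Let $\cP$ be a count family and
\[
\alpha=C(1+\nu)(K+\ln D)\,D\ln^5D/N.
\]
In time $D^{O(KS)}$ one can find a member of $\cP$ whose $\Cut_{\bL^*}$ is within a factor $\alpha$ of the minimum, and a member whose $\RC_{\bL^*}$ is within a factor $b\alpha$ of the minimum. Here $b=1$ if $K=2$. Otherwise $b$ is the largest ratio of two cluster sizes in a member of $\cP$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The ratio translates into a misclassification bound. Let $\mathrm{CE}(\Pi,\Pi^*)$ be the fraction of nodes on which two clusterings disagree under the best matching of labels.

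\begin{corollary}\label{cor:ce}
Let $\cP$ consist of the exactly fair clusterings into $K\le D-S$ clusters of equal size. Let $\lambda_{K+1}$ be the $(K+1)$-th smallest eigenvalue of $\mathbf Z^\top\bL^*\mathbf Z$. On the event of Theorem \ref{thm:upper}, the output $\widehat\Pi$ of part (b) satisfies, for every $\Pi^*\in\cP$,
\[
\mathrm{CE}(\widehat\Pi,\Pi^*)\le\frac{4\alpha}{K}\cdot\frac{\RC_{\bL^*}(\Pi^*)}{\lambda_{K+1}}.
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

For fixed $K$ and $N$ in the range of Assumption \ref{as:size}, almost all labels are thus recovered once $N\gg N^*\ln^6D$, where
\[
N^*=(1+\nu)D\,\RC_{\bL^*}(\Pi^*)/\lambda_{K+1}.
\]
In the worst case, both the ratio and this sample size are optimal up to logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $D\ge16$ be divisible by four, $N\ge1$, and $\nu\ge0$, and take $K=S=2$ with groups of equal size. For every algorithm there is a weighted tree with noise level $\nu$ and an exactly fair bisection $\Pi^*$ such that $N^*\le144N$ and, with probability at least $1/4$, the output $\widehat\Pi$ satisfies
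\[
\frac{\RC_{\bL^*}(\widehat\Pi)}{\RC_{\bL^*}(\Pi^*)}\ge\frac{(1+\nu)(D-2)}{720N}
\]
and $\mathrm{CE}(\widehat\Pi,\Pi^*)\ge1/25$. The output is not required to be fair.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}
For bisections the two objectives are proportional, so the bound also applies to $\Cut$.

\subsection{Connections to Existing Works}
\textit{1) Connections to unified FSC:} Proposition 1 of \cite{zhang} assumes a block model and contains the unknown graph estimation error. Corollary \ref{cor:ce} applies to any connected graph and is explicit in $N$. Our algorithm differs from that of \cite{zhang}, about which we make no claim. However, \eqref{eq:filter} with $\cA=\cV$ is the optimal value of their node-adaptive filter, and node-dependent weights are essential in our proof.

\textit{2) Connections to two-stage methods:} Theorem \ref{thm:barrier} shows that, for small $N$, the optimal ratio cannot be derived from uniform accuracy of a learned graph. It does not say that an inaccurate graph must produce a poor clustering.

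\textit{3) Connections to Laplacian algorithms:} Removing a constant fraction of the nodes in each round is familiar from block elimination \cite{kyng}. Bounds on the Kron reduction onto sets that are well separated in resistance were used in \cite{schild}. We use related ideas where the graph itself is unavailable.

\section{Model Optimization}\label{sec:alg}
\subsection{Optimization Algorithm}
For zero-sum $\vq$, put $\|\vq\|_X=\|\mathbf X_o^\top\vq\|_2/\sqrt N$, and let $\widehat R_{uv}=\|\ve_u-\ve_v\|_X^2$. Set $\delta=C_0\sqrt{\ln D/N}$, where $C_0\ge1$ is the constant of Lemma \ref{lem:conc}. We take $C_1=100C_0^2$, so that $\delta\le1/10$. Let $\epsilon=2^{-J}$ be the power of two in $[\ell\delta^2,2\ell\delta^2)$.

\textit{1) Metric:} Let $\rho$ be the shortest-path metric for the lengths $\widehat R_{uv}/(1-\delta)^2$. All nets, balls, and covers below refer to $\rho$. If $\epsilon>2^{-20}$, set $\hL=\mathbf 0$ and go to step 6.

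\textit{2) Regions:} Fix nested $s$-nets $\cN(s)$ of $\cV$. Consider each power of two $r$ such that some distance lies in $(r/2,r]$. Let $\cV_r$ consist of the points of $\cN(\epsilon r)$ that have another point of $\cN(\epsilon r)$ within $2r$. Apply Lemma \ref{lem:cover} to $\cV_r$ with radius $2r$. The resulting sets are the \emph{regions} of scale $r$. They have diameter at most $\Delta=12\ell r$.

\textit{3) Layers:} For each region $\cB$ of scale $r$, consider every power of two $t$ with
\[
t_-:=2^{12}\epsilon r\ \le\ t\ \le\ t_+:=2^{-8}r.
\]
Set $\cB_1=\cB$. While $\cB_i$ is nonempty, choose a $t$-net $\cY_i$ of $\cB_i$ and put
\begin{align}
\widehat\gamma_i(v)&=\min_{\vp}\ \|\ve_v-\vp\|_X^2+t\|\vp\|_2^2,\label{eq:gamma}\\
\cB_{i+1}&=\{v\in\cB_i:\widehat\gamma_i(v)\le t/9\},\notag
\end{align}
where $\vp$ ranges over the probability vectors on $\cY_i$. Let $i_t(v)$ be the last $i$ with $v\in\cB_i$. For every $u\in\cB$, let $\pi_{t,i}(u)$ be a point $y\in\cY_i$ that minimizes $\widehat R_{uy}$.

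\textit{4) Blocks:} Each region, with its center, is a \emph{block}. Further blocks are formed in each region $\cB$ for each $t$. If $t>t_-$, apply Lemma \ref{lem:cover} to $\cB$ with radius $34t$, and for $y\in\cB$ fix a set $\cU_t(y)$ of this cover that contains the ball around $y$. If $t=t_-$, let $\cU_t(y)=\{y\}$, with center $y$. Each such set $\cU$ gives the block
\[
\cU\cup\{u\in\cB:\ \cU_t(\pi_{t,i}(u))=\cU\text{ for some }i\},
\]
whose center is that of $\cU$. Blocks with one node are discarded.

\textit{5) Patches:} Put $n_0=1/(8\delta^2)$. A block with at least $n_0$ nodes and center $z$ becomes a \emph{patch} $\cA_j$, with $m_j=|\cA_j|$ and $\tau_v=\delta^2m_j\rho_{vz}$. The smaller blocks are packed into batches of total size at most $2n_0$, all but one of total size at least $n_0$. The union of a batch becomes a patch $\cA_j$, with $m_j=2n_0$ and $\tau=0$.

For each patch, consider the form $\|\vq\|_X^2+\sum_v\tau_vq_v^2$ on the zero-sum vectors supported on $\cA_j$. Let $\widetilde\bM_j$ be its inverse on that subspace. Find a Laplacian $\widehat\bM_j$ on $\cA_j$ with
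\begin{equation}\label{eq:sdp}
\tfrac14\widetilde\bM_j\preceq\widehat\bM_j\preceq5\widetilde\bM_j.
\end{equation}
With $m=\sum_jm_j$, set $\hL=(20m)^{-1}\sum_jm_j\widehat\bM_j$.

\textit{6) Clustering:} For each value $\theta>0$ of $\rho$, add to $\hL$ a prohibitive weight on every pair with $\rho_{uv}<\theta$. For each admissible count table, run the tree-based solver of Appendix \ref{app:upper} on this graph. Return the best candidate for \eqref{eq:model}, with the weighting given in that appendix if the target is the RatioCut.

\subsection{Complexity Analysis}
There are at most $D^2$ scales $r$, whatever the weights are. Appendix \ref{app:main} shows that, on the event of Lemma \ref{lem:conc}, step 3 has at most $\ell$ rounds and \eqref{eq:sdp} is feasible. If either fails, the algorithm sets $\hL=\mathbf 0$.

Problem \eqref{eq:gamma} is a convex quadratic program on a simplex, and its objective is $O(Nt)$. The proof tolerates an additive error $t/1000$, so a first-order method suffices. In \eqref{eq:sdp}, whiten by $\widetilde\bM_j$ and scale each edge vector to unit length. The feasible weights then lie in a cube of side $5$. They contain a cube of side $D^{-2}$, because \eqref{eq:sdp} is feasible with $4$ in place of $5$. The ellipsoid method thus solves it in polynomial time. Step 6 takes time $D^{O(KS)}$.

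\section{Conclusion}\label{sec:conclusion}
For Gaussian smooth signals with $C\ln D\le N\le D$, not seeing the graph costs a factor $(1+\nu)D/N$ in fair clustering, up to logarithms. For fixed $K$ and $S$, this is attained in polynomial time by a learned graph and one bottleneck term, and for $N=D^{o(1)}$ no graph alone is as accurate. We have not optimized the constants or the logarithmic powers. Two problems remain open: a polynomial-time guarantee of the same order for the RatioCut with three or more clusters of very different sizes, and the best distortion of a single graph when $N$ is a fixed power of $D$.

\appendices

\section{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}
It suffices to prove the bound for a random tree. We may assume that the estimate is always connected. Let $m=\lfloor D/2\rfloor$, $n=D-2-m$, $\eta=10^{-4}$, and
\[
\lambda=(\eta/D)^{1/(p+1)},\quad r=16N/\lambda,\quad k=\lceil C_pN^p\ln D\rceil,
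\]
with $C_p$ chosen below. These symbols are local to this appendix.

Two centers $c_+,c_-$ are joined with weight $400N$. Each of $m$ \emph{candidates} $j$ is joined with weight one to $c_{\chi_j}$, where the signs $\chi_j$ are independent and uniform. Draw \emph{hubs} $\iota=(\iota_1,\dots,\iota_k)$ independently and uniformly from the candidates. Each of $n$ leaves is independently joined with weight $1/r$ to $c_+$ with probability $1/2$, and to $\iota_a$ with probability $1/(2k)$ for each $a$.

Subtract the row of $c_+$ from all rows of $\mathbf X_o$, which loses no information. On a tree, the increments along edges are independent, with variances equal to the resistances. So the row of $c_-$ is $\vg\sim\mathsf N(\mathbf 0,\mathbf I/(400N))$. Given $\vg$ and $\chi_j$, the row $\mathbf y_j$ of candidate $j$ is $\mathsf N(\mathbf 0,\mathbf I)$ or $\mathsf N(\vg,\mathbf I)$. Let $\mathcal T$ be the $\lfloor0.9m\rfloor$ candidates with the largest estimated degrees.

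\textit{1) Some hub lies outside $\mathcal T$:} We combine moment comparison for Gaussian mixtures \cite{wu} with a covering argument in the manner of \cite{yang}. Since $N\ge\ln D$, the chi-square tail bound gives $\max_j\|\mathbf y_j\|_2^2\le16N$ with probability at least $1-1/D$. Condition on such rows of the centers and candidates, which are independent of $\iota$. Put $\bm\mu_j=\mathbf y_j/\sqrt r$, so that $\|\bm\mu_j\|_2^2\le\lambda\le1$. Given $\iota$, the leaf rows divided by $\sqrt r$ are independent with density
\[
P_\iota=\frac12\varphi+\frac1{2k}\sum_a\varphi(\cdot-\bm\mu_{\iota_a}),
\]
where $\varphi$ is the standard Gaussian density on $\mathbb R^N$.

Let $T_i(\iota)=k^{-1}\sum_a\bm\mu_{\iota_a}^{\otimes i}$, so that $\|T_i\|_2^2\le\lambda^i$. We have $P_{\iota'}\ge\varphi/2$ and $\int\varphi(\cdot-\bm\mu)\varphi(\cdot-\bm\mu')/\varphi=e^{\langle\bm\mu,\bm\mu'\rangle}$. Expanding the exponential gives
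\[
\int\frac{(P_\iota-P_{\iota'})^2}{P_{\iota'}}\le\frac12\sum_{i\ge1}\frac{\|T_i(\iota)-T_i(\iota')\|_2^2}{i!}.
\]
The terms with $i>p$ contribute at most $2\lambda^{p+1}=2\eta/D$. The vector $(T_1,\dots,T_p)$ lies in a ball of radius $\sqrt p$ in dimension at most $pN^p$. Partition this ball into $M$ cells of diameter at most $\sqrt{\eta/D}$, where $\ln M=O_p(N^p\ln D)$. For $\iota,\iota'$ in the same cell, the integral is at most $3\eta/D$. It bounds the Kullback--Leibler divergence, so by Pinsker's inequality the joint laws of all leaves differ by at most $0.013$ in total variation.

Replace the law of the leaves by that of a fixed representative of the cell of $\iota$. For data drawn from any one representative, an independent uniform $\iota$ lies entirely in $\mathcal T$ with probability at most $0.9^k$. Summing over the cells,
\[
\Pr(\text{all hubs lie in }\mathcal T)\le1/D+0.013+M\,0.9^k\le0.05
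\]
for large $C_p$ and $D$.

\textit{2) The light cut is not found:} Let $\cA$ be the side of $c_-$ after deleting the central edge, so that $\bL^*[\mathbf 1_{\cA}]=400N$. Let $\zeta_j\in[0,1]$ be the fraction of the estimated degree of $j$ that crosses this cut.

Suppose that $j$ is not a hub. With the data and the rest of the tree fixed, flipping $\chi_j$ replaces $\zeta_j$ by $1-\zeta_j$. Thus $\zeta_j$ is the error probability of a randomized test for $\chi_j$. The likelihood depends on $\chi_j$ only through the law of $\mathbf y_j$ given $\vg$. Every test therefore errs with probability at least $\frac12-\mathbb E\|\vg\|_2/(2\sqrt{2\pi})\ge0.49$.

Since $N\le D^{1/(p+1)}$, we have $k\le m/100$ for large $D$, so $\mathbb E\zeta_j\ge0.48$. Markov's inequality for $\sum_j(1-\zeta_j)$ gives $\sum_j\zeta_j\ge m/5$ with probability at least $0.35$. In that case $\sum_{j\in\mathcal T}\zeta_j\ge m/20$.

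\textit{3) Conclusion:} Every hub has at least $n/(4k)$ leaves, except with probability $ke^{-n/(16k)}\le0.05$. So all three events hold with probability at least $1/4$. Let $h$ be a hub outside $\mathcal T$. Then
\[
\hL[\mathbf 1_{\cA}]\ge\frac12\sum_{j\in\mathcal T}\zeta_j\widehat L_{jj}\ge\frac m{40}\widehat L_{hh},\qquad L^*_{hh}\ge\frac n{4kr}.
\]
The cuts $\cA$ and $\{h\}$ show that the distortion is at least $mn/(64000Nkr)$, which is the stated bound. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Noise and Concentration}
Let $\bL=(\bL^*)_{\cV,\tau}$ with $\tau_v=\sigma_v^2$. Lemma \ref{lem:dom} gives
\begin{equation}\label{eq:noise}
\bL\preceq\bL^*\preceq(1+2\nu)\bL.
\end{equation}
By \eqref{eq:dual}, zero-sum functionals of the noisy signals have the same joint law as those of noiseless signals on $\bL$. The algorithm uses only such functionals. From now on, edges, $W$, $R$, and $\|\cdot\|$ refer to $\bL$.

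For zero-sum $\vq$, let $\|\vq\|_T$ be the minimum of $\sum_{u<v}|a_{uv}|\sqrt{R_{uv}}$ over all representations $\vq=\sum_{u<v}a_{uv}(\ve_u-\ve_v)$. If $\vq$ is supported on $\cA$, then
\begin{equation}\label{eq:T}
\|\vq\|\le\|\vq\|_T\le\sqrt{|\cA|}\,\|\vq\|.
\end{equation}
The first bound is the triangle inequality. For the second, take for $a$ the electrical flow in $\bL_{\cA}$, whose energy is $\|\vq\|^2$. Then apply Cauchy--Schwarz and Foster's theorem for $\bL_{\cA}$.

\begin{lemma}\label{lem:conc}
There is an absolute constant $C_0$ such that, with probability at least $1-D^{-2}$, all zero-sum $\vq$ satisfy
\begin{equation}\label{eq:event}
\big|\|\vq\|_X-\|\vq\|\big|\le\delta\|\vq\|_T.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathbf G$ be a standard Gaussian matrix with $N$ rows, and let $\mathcal S$ be a symmetric subset of the unit ball with Gaussian width $w$. The matrix deviation inequality \cite{liaw} states that
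\[
\sup_{\mathbf x\in\mathcal S}\big|\|\mathbf G\mathbf x\|_2-\sqrt N\|\mathbf x\|_2\big|\le C(w+u)
\]
with probability at least $1-2e^{-u^2}$. Take $\mathcal S=\{(\bL^\dagger)^{1/2}\vq:\|\vq\|_T\le1\}$ and $u^2=3\ln D$. This set is the convex hull of at most $D^2$ unit vectors, so $w\le2\sqrt{\ln D}$.
\end{proof}

The rest of the proof is deterministic on this event, so all choices may depend on the data. We have $(1-\delta)^2R\le\widehat R\le(1+\delta)^2R$. Since $R$ is a metric, it follows that $R\le\rho\le2R$, and \eqref{eq:lip} gives
\begin{equation}\label{eq:Lam}
\Lambda(\vf)\le\bL[\vf].
\end{equation}
Also $|\|\vq\|_X^2-\|\vq\|^2|\le2.1\delta\|\vq\|_T^2$. By polarization, the corresponding inner products satisfy
\begin{equation}\label{eq:inner}
|\langle\vq,\vq'\rangle_X-\langle\vq,\vq'\rangle|\le5\delta\|\vq\|_T\|\vq'\|_T.
\end{equation}

If $\epsilon>2^{-20}$, then \eqref{eq:foster} gives $\bL[\vf]\le2D\Lambda(\vf)\le C\epsilon D\Lambda(\vf)$, and the theorem follows. We now assume $\epsilon\le2^{-20}$. Note that $J\le\ell$ and $n_0\le D$, because $\delta^{-2}\le N\le D$.

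\subsection{The Layers}
Fix a region $\cB$ of scale $r$ and a value $t$ from step 3. Since $t\ge2^{12}\ell\delta^2r$ and $\Delta=12\ell r$,
\begin{equation}\label{eq:res}
\delta\sqrt\Delta\le\sqrt t/15.
\end{equation}
Join every point of $\cY_i$ to a new ground node by a resistance $t$. Let $\gamma_i(v)$ be the effective resistance from $v$ to the ground. The Dirichlet and Thomson principles give
\begin{align}
1/\gamma_i(v)&=\min_{\vh:\,h_v=1}\ \bL[\vh]+t^{-1}\textstyle\sum_{y\in\cY_i}h_y^2,\label{eq:dir}\\
\gamma_i(v)&=\min_{\vp}\ \|\ve_v-\vp\|^2+t\|\vp\|_2^2.\notag
\end{align}
Here $\vp$ records the currents into the ground. They are nonnegative for the electrical flow, so $\vp$ may be restricted to probability vectors on $\cY_i$. For these vectors and $v\in\cB$ we have $\|\ve_v-\vp\|_T\le\sqrt\Delta$. Hence $|\sqrt{\widehat\gamma_i(v)}-\sqrt{\gamma_i(v)}|\le\sqrt t/15$, and
\begin{equation}\label{eq:split}
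\gamma_i\le t/6\ \text{ on }\cB_{i+1},\qquad\gamma_i\ge t/16\ \text{ on }\cB_i\setminus\cB_{i+1}.
\end{equation}

\begin{lemma}\label{lem:layers}
If $\cB_{i+1}\ne\emptyset$, then $|\cY_{i+1}|\le|\cY_i|/2$. Thus there are at most $\ell$ nonempty layers.
\end{lemma}
\begin{proof}
Let $n'=|\cY_{i+1}|$. For $v\in\cY_{i+1}$, let $\vh^v$ equal one at $v$, vanish on the rest of $\cY_{i+1}$, and be harmonic elsewhere. These functions are nonnegative and sum to one. The sum of their energies is twice the total edge weight of $\bL_{\cY_{i+1}}$. Resistances within $\cY_{i+1}$ exceed $t/2$, so Foster's theorem bounds this sum by $4n'/t$. Insert $\vh^v$ into \eqref{eq:dir} and sum over $v$. By \eqref{eq:split}, $6n'/t\le4n'/t+|\cY_i|/t$.
\end{proof}

For $u,v\in\cB$, say that $u$ \emph{locates} $v$ at scale $t$ if
\[
\rho\big(v,\pi_{t,i_t(v)}(u)\big)\le34t.
\]
The next lemma is the key step. However large the degree near $v$ is, all but $O(1/t)$ of it goes to nodes that can find $v$ by a nearest-neighbor search.

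\begin{lemma}\label{lem:load}
Fix $v\in\cB$. Consider the edges $xx'$ such that $\rho_{xv}\le\epsilon r$ and $\rho_{x'u}\le\epsilon r$ for some $u\in\cB$ that does not locate $v$ at scale $t$. Their total weight is at most $2^{10}/t$.
\end{lemma}
\begin{proof}
Let $i=i_t(v)$ and let $\vh$ attain \eqref{eq:dir}. Then $0\le\vh\le1$, and $\bL[\vh]\le16/t$ by \eqref{eq:split}. For $x\ne v$, the entry $(\bL\vh)_x$ equals $-h_x/t$ if $x\in\cY_i$ and zero otherwise. We first show that every $u\in\cB$ with $h_u\ge3/4$ locates $v$.

Let $y=\pi_{t,i}(u)$. We may assume $y\ne v$. Let $\bm\phi$ be the voltage with $\phi_v=1$ and $\phi_y=0$ that is harmonic elsewhere. Then $0\le\bm\phi\le1$, $\bL\bm\phi=(\ve_v-\ve_y)/R_{vy}$, and
\[
R_{uy}-R_{uv}=(2\phi_u-1)R_{vy}.
\]
Computing $\vh^\top\bL\bm\phi=(\bm\phi-\mathbf 1)^\top\bL\vh$ in two ways gives
\[
\frac{1-h_y}{R_{vy}}=\sum_{x\in\cY_i}\frac{(1-\phi_x)h_x}{t}\ge\frac{h_y}t,
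\]
so $h_y\le t/R_{vy}$. The function $\bm\phi+h_y(\mathbf 1-\bm\phi)-\vh$ vanishes at $v$ and $y$ and is superharmonic elsewhere. It is therefore nonnegative, and $\phi_u\ge h_u-h_y$. Consequently,
\[
R_{uy}-R_{uv}\ge R_{vy}/2-2t.
\]

Since $v\in\cB_i$, some $y_0\in\cY_i$ has $R_{vy_0}\le t$. By the triangle inequality,
\[
R_{uy}-R_{uy_0}\ge R_{yy_0}/2-7t/2.
\]
The left side equals $\langle\ve_{y_0}-\ve_y,\,2\ve_u-\ve_y-\ve_{y_0}\rangle$. By \eqref{eq:inner} and \eqref{eq:res}, its empirical version differs from it by at most
\[
10\delta\sqrt{\Delta R_{yy_0}}\le\tfrac23\sqrt{tR_{yy_0}}\le R_{yy_0}/4+t/2.
\]
The choice of $y$ gives $0\ge\widehat R_{uy}-\widehat R_{uy_0}\ge R_{yy_0}/4-4t$. Hence $R_{vy}\le17t$ and $\rho_{vy}\le34t$, so $u$ locates $v$.

Now take an edge as in the statement, so that $h_u<3/4$. By \eqref{eq:lip}, $\vh$ changes by at most $\sqrt{16\epsilon r/t}\le1/16$ over a distance $\epsilon r$. Thus $h_x-h_{x'}\ge1/8$, and the total weight of these edges is at most $64\bL[\vh]\le2^{10}/t$.
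\end{proof}

\subsection{The Blocks}
\begin{lemma}\label{lem:size}
The blocks have total size at most $CD\ell^3$, and $m\le CD\ell^3$.
\end{lemma}
\begin{proof}
Every point of $\cV_r\cap\cN(4r)$ has a partner in $\cN(\epsilon r)$ within $2r$. These partners are distinct and lie outside $\cN(4r)$. Hence $|\cV_r|\le2(|\cN(\epsilon r)|-|\cN(4r)|)$, and telescoping gives $\sum_r|\cV_r|\le2(J+2)D$. The regions of scale $r$ have total size at most $2|\cV_r|$. In a region $\cB$ there are at most $J$ values of $t$. By Lemmas \ref{lem:cover} and \ref{lem:layers}, each of them contributes blocks of total size at most $(2+\ell)|\cB|$. Finally, $m$ is at most twice the total size plus $2n_0$.
\end{proof}

\begin{lemma}\label{lem:assign}
Each edge $e$, with $r_e/2<\rho_e\le r_e$ for a power of two $r_e$, can be assigned to a block and moved to a pair of nodes in it, keeping its weight, so that:

(i) each endpoint moves a distance at most $C\epsilon r_e$;

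(ii) the edges assigned to a block $\mathcal Q$ satisfy $\sum_eW_er_e\le C|\mathcal Q|$;

(iii) if $d_v$ is the degree of $v$ among the moved edges of a block with center $z$, then $d_v\rho_{vz}\le C\ell$.
\end{lemma}
\begin{proof}
Write $r=r_e$, and move the endpoints to nearest points $u,v$ of $\cN(\epsilon r)$. Then $r/4<\rho_{uv}\le2r$, so $u,v\in\cV_r$ and some region $\cB$ of scale $r$ contains both. Choose one such region. All weights below are summed over the edges that chose $\cB$.

Name the endpoints so that $i_{t_+}(u)\le i_{t_+}(v)$. Call $u$ the \emph{tail} and $v$ the \emph{head}. At scale $t_+$, the node $v$ belongs to the layer $i=i_{t_+}(u)$, so it is within $t_+$ of $\cY_i$. By the definition of $\rho$, it is then within $2t_+$ of $\pi_{t_+,i}(v)$. Since $36t_+<r/4$, the node $v$ does not locate $u$ at scale $t_+$. By Lemma \ref{lem:load}, the edges with a given tail have total weight at most $2^{18}/r$.

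Let $t$ be the smallest scale at which $u$ locates $v$, and put $y=\pi_{t,i_t(v)}(u)$. There are three cases.
\begin{itemize}
\item There is no such $t$. Assign the edge to the block $\cB$. By Lemma \ref{lem:load} at scale $t_+$, such edges with head $v$ weigh at most $2^{18}/r$, and $\rho_{vz}\le\Delta$.
\item $t>t_-$. Assign the edge to the block of $\cU_t(y)$. This block contains $u$, and $v\in\cU_t(y)$, so $\rho_{vz}\le102\ell t$. As $u$ does not locate $v$ at scale $t/2$, such edges with head $v$ weigh at most $2^{11}/t$.
\item $t=t_-$. Move the head once more, to $y$, which is within $34\cdot2^{12}\epsilon r$. Assign the edge to the block of $\{y\}$. The head is now the center, so it contributes nothing to (iii).
\end{itemize}
This proves (i) and bounds the contribution of heads to (iii). In each case the tail lies in the block and within $\Delta$ of its center. The bound $2^{18}/r$ for tails therefore gives (ii) and the rest of (iii).
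\end{proof}

\subsection{The Patches}
Let $\bH_j$ be the Laplacian of the moved edges of all blocks in patch $j$. If $e=xx'$ is moved to $uv$, then by Lemma \ref{lem:assign}(i) each of $(f_x-f_{x'})^2$ and $(f_u-f_v)^2$ is at most twice the other plus $C\epsilon r_e\Lambda(\vf)$. Sum over all edges, using $r_e\le4R_e$ and \eqref{eq:foster}, to get
\begin{equation}\label{eq:cover}
\bL[\vf]\le2\sum_j\bH_j[\vf]+C\epsilon D\Lambda(\vf).
\end{equation}
Sum the reverse inequality over one patch, using Lemma \ref{lem:assign}(ii) and \eqref{eq:Lam}, to get $\bH_j\preceq(2+C\epsilon m_j)\bL$.

Let $\bM_j=\bL_{\cA_j,\tau}$, with the $\tau$ of that patch. By Lemma \ref{lem:assign}(iii), $(\bH_j)_{vv}\tau_v\le C\ell\delta^2m_j\le C\epsilon m_j$. For a batch this is trivial, since $\tau=0$. As $\epsilon m_j\ge1/8$, Lemma \ref{lem:dom} yields
\begin{equation}\label{eq:HM}
\bH_j\preceq C\epsilon m_j\bM_j.
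\end{equation}

It remains to check that $\bM_j$ is estimated within a constant factor. Let $\vq$ be zero-sum and supported on $\cA_j$. If the patch is a large block with center $z$, write $\vq=\sum_vq_v(\ve_v-\ve_z)$. Cauchy--Schwarz gives
\[
\delta^2\|\vq\|_T^2\le\delta^2m_j\sum_v\rho_{vz}q_v^2=\sum_v\tau_vq_v^2.
\]
By \eqref{eq:event}, the forms $\|\vq\|_X^2+\sum_v\tau_vq_v^2$ and $\|\vq\|^2+\sum_v\tau_vq_v^2$ are then within a factor $3$ of each other. If the patch is a batch, \eqref{eq:T} gives $\delta\|\vq\|_T\le\delta\sqrt{2n_0}\|\vq\|=\|\vq\|/2$, and the forms are within a factor $4$.

In both cases \eqref{eq:dual} gives $\frac14\widetilde\bM_j\preceq\bM_j\preceq4\widetilde\bM_j$. So \eqref{eq:sdp} is feasible, and every solution satisfies
\[
\tfrac1{16}\bM_j\preceq\widehat\bM_j\preceq20\bM_j\preceq20\bL.
\]
Hence $\hL\preceq\bL$. Moreover, \eqref{eq:cover} and \eqref{eq:HM} give
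\[
\bL[\vf]\le C\epsilon m\,\hL[\vf]+C\epsilon D\Lambda(\vf).
\]
By Lemma \ref{lem:size}, $\epsilon(m+D)\le C\ell^4\delta^2D\le CD\ln^5D/N$. Together with \eqref{eq:noise} and \eqref{eq:Lam}, this proves \eqref{eq:main}. \hfill$\square$

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:ce}}\label{app:upper}
We keep the notation of Appendix \ref{app:main} and work on the event \eqref{eq:event}.

\textit{1) Part (a):} Define $\|\vq\|_\rho$ like $\|\vq\|_T$, with $\rho$ in place of $R$. The norm $\|\vq\|_+=\|\vq\|_X+\delta\|\vq\|_\rho$ is computable from the data. By \eqref{eq:T}, \eqref{eq:event}, and $R\le\rho\le2R$,
\[
\|\vq\|\le\|\vq\|_+\le(1+3\delta\sqrt D)\|\vq\|.
\]
Let $\Phi(\vf)$ be the maximum of $(\vq^\top\vf)^2/\|\vq\|_+^2$ over nonzero zero-sum $\vq$. The same maximum with $\|\cdot\|$ equals $\bL[\vf]$. Therefore
\[
\Phi(\vf)\le\bL^*[\vf]\le(1+2\nu)(1+3\delta\sqrt D)^2\Phi(\vf).
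\]
Minimizing $\sum_k\Phi(\mathbf 1_{\cC_k})/|\cC_k|$ over $\cP$ gives the stated ratio.

\textit{2) Part (b):} R\"acke's theorem \cite{racke}, in the form of \cite[Lemma 2.1]{dinitz}, constructs in polynomial time a distribution on polynomially many weighted trees on the nodes of a given graph. Every cut is at least as heavy in each tree as in the graph, and at most $C\ln D$ times as heavy on average.

On a tree, dynamic programming finds a clustering of minimum $\Cut$ with a given count table in time $D^{O(KS)}$. The state is the label of the root of a subtree together with the subtree's count table, and children are merged one at a time. The best result over the trees is a $C\ln D$-approximation on the given graph. This is the solver of step 6. The prohibitive weight is any number larger than this ratio times $\mathrm{Tr}(\hL)$.

Let $\theta(\Pi)$ be the shortest distance between two nodes separated by $\Pi$, and put $\Psi(\Pi)=\Cut_{\hL}(\Pi)+K/\theta(\Pi)$. Applying \eqref{eq:main} to the cluster indicators gives
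\[
\max\{\Cut_{\hL}(\Pi),1/\theta(\Pi)\}\le\Cut_{\bL^*}(\Pi)\le\kappa\Psi(\Pi).
\]
Fix $\Pi^*\in\cP$, and consider the run with its count table and $\theta=\theta(\Pi^*)$. The clustering $\Pi^*$ cuts no prohibitive pair, so neither does the candidate $\Pi$ found in this run. Hence $\theta(\Pi)\ge\theta(\Pi^*)$ and
\[
\Psi(\Pi)\le(C\ln D+K)\,\Cut_{\bL^*}(\Pi^*).
\]
Returning the candidate with the least $\Psi$ proves the claim for $\Cut$.

For the RatioCut, let $\omega(\Pi)=\max_{k\ne k'}(|\cC_k|^{-1}+|\cC_{k'}|^{-1})$. It depends only on the count table, and $\RC\le\omega\,\Cut\le b\,\RC$ on $\cP$. Return the candidate with the least $\omega\Psi$. \hfill$\square$

\textit{3) Corollary \ref{cor:ce}:} Let $\mathbf P$ project onto the image under $\mathbf Z$ of the first $K$ eigenvectors of $\mathbf Z^\top\bL^*\mathbf Z$. For $\Pi\in\cP$, let $\bU$ have columns $\mathbf 1_{\cC_k}/\sqrt{|\cC_k|}$. These lie in the range of $\mathbf Z$, so
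\[
\|\bU\bU^\top-\mathbf P\|_{\mathrm F}^2=2\|(\mathbf I-\mathbf P)\bU\|_{\mathrm F}^2\le\frac{2\RC_{\bL^*}(\Pi)}{\lambda_{K+1}}.
\]
The projections of $\widehat\Pi$ and $\Pi^*$ are thus at squared distance at most $8\alpha\RC_{\bL^*}(\Pi^*)/\lambda_{K+1}$. This squared distance equals $2K-2\sum_{k,k'}p_{kk'}^2$, where $p_{kk'}=K|\widehat\cC_k\cap\cC^*_{k'}|/D$ is doubly stochastic. By Birkhoff's theorem, $\sum p_{kk'}^2$ is at most the largest sum of $p$ along a permutation, which is $K(1-\mathrm{CE})$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We again use a random tree. Choose two centers $c_+,c_-$ in the first group and join them with weight $w=36N/(1+\nu)$. Divide the other nodes into $n=(D-2)/2$ ordered pairs, each within one group. For independent uniform signs $\chi_j$, attach the first node of pair $j$ to $c_{\chi_j}$ and the second to $c_{-\chi_j}$, with weight one. The noise variance is $\nu$ at the leaves and zero at the centers.

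The two stars form an exactly fair bisection $\Pi^*$ with RatioCut $4w/D$. Deleting the central edge leaves a Laplacian whose third eigenvalue is one. By monotonicity and interlacing, $\lambda_3\ge1$, so $N^*\le144N$.

Let $\vg\sim\mathsf N(\mathbf 0,\mathbf I/w)$ be the difference between the rows of the centers. The rows of the centers and the sums of the rows within pairs have a joint law that does not depend on $\chi$. Given these, the differences within pairs are independent with laws $\mathsf N(\chi_j\vg,2(1+\nu)\mathbf I)$. Hence the signs are independent given the data.

Let $\bar e\le1/2$ be the average over $j$ of the smaller posterior probability of $\chi_j$. Its mean is the Bayes error for one sign, so
\[
\mathbb E\bar e\ge\frac12-\frac{\mathbb E\|\vg\|_2}{2\sqrt{\pi(1+\nu)}}\ge\frac12-\frac1{12\sqrt\pi}\ge0.45.
\]
By Markov's inequality, $\bar e\ge0.4$ with probability at least $1/2$.

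From $\widehat\Pi$, guess $\chi_j=+1$ exactly when the first node of pair $j$ is placed with $c_+$. Given data with $\bar e\ge0.4$ and the output, the fraction of wrong guesses has mean in $[0.4,0.6]$ and variance at most $1/(4n)$. Since $n\ge7$, Chebyshev's inequality puts it in $[0.1,0.9]$ with conditional probability at least $1/2$. This event has overall probability at least $1/4$, and on it $\mathrm{CE}\ge n/(10D)\ge1/25$.

On the same event, if $\widehat\Pi$ separates the centers, it cuts at least $n/10$ leaf edges, so its RatioCut is at least $(D-2)/(5D)$. Otherwise one cluster consists only of leaves, and the RatioCut is at least one. Dividing by $4w/D$ completes the proof. \hfill$\square$

\end{document}
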